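# A LASSO SURVEY ESTIMATOR THAT DOMINATES THE GREG AND ATTAINS THE ORACLE VARIANCE WITH MANY GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

Model selection can make a survey regression estimator far more efficient than the generalized regression estimator (GREG) for some study variables, but it can make it worse for others. We show that the gain can be kept and the loss removed. The setting is simple random sampling of $n$ units, with $p/n\to\gamma\in(0,1)$ and a population size polynomially larger than $n$. The $p$ covariates are drawn once from a normal distribution, then held fixed and known for every unit. For large $n$, and with probability tending to one over the covariates, we construct an estimator of the total whose exact design mean squared error is at most that of the GREG for every vector of study values. If, in addition, the covariate correlation matrix has eigenvalues bounded away from zero, the estimator attains the oracle variance for sparse study variables with light-tailed residuals. Its mean squared error is then at most $1-\gamma+o(1)$ times that of the GREG. The construction is theoretical and is not proposed as a production algorithm.

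KEYWORDS: Admissibility; Design-based inference; Generalized regression estimation; High-dimensional auxiliary data; Lasso; Stein estimation.

## 1. INTRODUCTION

### 1.1 Model-Assisted Estimation

Let $y\in\mathbb R^N$ hold the values of a study variable on $U=\{1,\dots,N\}$, with total $t_y$. Unit $j$ has known covariates $x_j=(1,z_j^T)^T\in\mathbb R^q$, where $q=p+1$. These form the rows of $X$ and have total $t_x$. Let $H$ be the orthogonal projection onto the column space $\operatorname{col}(X)$, and put $r=(I-H)y$. For $T\subset U$, write $M_T=(X_T^TX_T)^{-1}$, and let $\mathrm{RSS}_T$ be the residual sum of squares from regressing $y_T$ on $X_T$.

For a simple random sample $s$ of size $n$, drawn without replacement, the GREG is
$$\hat t_{\rm greg}=t_x^TM_sX_s^Ty_s=\sum_{j\in s}w_jy_j .$$
Its error $L(y)=\hat t_{\rm greg}-t_y$ is linear in $y$ and vanishes on $\operatorname{col}(X)$. We compare estimators by $\mathrm{MSE}(\hat t)=\mathrm E_{\rm p}(\hat t-t_y)^2$, where $\mathrm E_{\rm p}$ averages over samples with $X$ and $y$ fixed.

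### 1.2 Model Selection and Uniform Improvement

McConville, Breidt, Lee, and Moisen (2017) replaced the least squares coefficients in the GREG by lasso coefficients. Their theory, for fixed $p$, makes the two estimators equivalent. Their simulations do not. Under simple random sampling with $p=78$, the GREG had 3.57 times the mean squared error of the lasso at $n=200$, and 209 times at $n=100$. An agency that produces many estimates will want to know whether such gains must be paid for by losses on other variables.

Later work lets $p$ grow and gives conditions for consistency or oracle equivalence (Ta, Shao, Li, and Wang 2020; Chauvet and Goga 2022; Dagdoug, Goga, and Haziza 2023). Sample splitting accommodates general prediction methods (Mickey 1959; Sanguiao Sande and Zhang 2021; An, Dagdoug, Haziza, and Tillé 2026). In randomized experiments, Bloniarz et al. (2016) and Cohen and Fogarty (2024) give no-harm guarantees that are asymptotic and restrict the outcomes. None of these results orders exact mean squared errors over all study variables.

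Exact orderings are known under normal linear models. The shrinkage of James and Stein (1961) can be combined with several targets (George 1986) or with thresholding (Zhou and Hwang 2005). Closest to our problem, Brown (1990) improved the least squares intercept when the covariates are random; see also Spiess (2017). These arguments average over normal errors, which are absent here. Classical design-based results point the other way. The sample mean is admissible (Joshi 1965), and so are the means of several independent samples taken jointly (Joshi 1979). For an early treatment of the admissibility of the regression estimator, see Bellhouse and Joshi (1984).

We show that the GREG can be improved for every $y\notin\operatorname{col}(X)$, with the full first-order gain of the lasso on sparse variables. The proof has two parts. A smooth diagnostic reduces the possible loss from using the lasso below every power of $1/N$. A design-based Stein correction then supplies a gain of polynomial order for every $y$, which covers that loss.

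### 1.3 Survey Regression Estimation with a Guarded Lasso

Fix $\eta\in(0,1/2)$ and set
$$m=\lfloor n^{1-\eta}\rfloor,\qquad \delta=n^{-\eta/10},\qquad \ell=\log n .$$
Put the sample in random order, and let $\mathrm E_{\rm p}$ include this randomization. The first $m$ units form the *pilot* $P$. The others are divided into consecutive halves $s_1,s_2$, with sizes differing by at most one.

**Pilot fit.** A *pilot rule* is any rule giving coefficients $\hat\beta_P$ from $(X,P,y_P)$. Examples are the cross-validated lasso, the adaptive lasso, and stepwise selection. For the efficiency result we use the square-root lasso of Belloni, Chernozhukov, and Wang (2011):
$$\hat\beta_P\in\operatorname*{argmin}_\beta\ \frac{\|y_P-X_P\beta\|}{\sqrt m}+\lambda\sum_{i=1}^p|\beta_i|,\qquad \lambda=\frac{\ell^4}{\sqrt m}.\tag{1}$$
Let $\tilde\beta$ minimize $\|X(\beta-\hat\beta_P)\|$ subject to $X_P\beta=y_P$. Put $e=y-X\tilde\beta$, so that $e_P=0$, and define
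$$\hat t_{\rm split}=t_x^T\tilde\beta+\frac{N-m}{n-m}\sum_{j\in s\setminus P}e_j .$$

**Guard.** For $b>0$, let $\phi^b_j$ be $e_j/b$ clipped to $[-1,1]$. Let $F(b)$ be the proportion of $s_1$ with $|e_j|>b$, and let $V(b)$ be the mean of $(\phi_j^b)^2$ over $s_1$. With $\theta_k$ the mean of $\phi_j^bx_j$ over $s_k$, put $G(b)=\theta_1^T(X^TX/N)^{-1}\theta_2$. The statistic
$$Q=\inf_{b>0}\max\{F(b)-\delta,\ \delta^2-V(b),\ G(b)-\delta^3,\ 0\}\tag{2}$$
is small when the covariates explain little of the clipped residuals. Define
$$\omega=\exp(-Q/\delta^4)\,\mathbf 1\{X_s^TX_s\succeq X^TX/N,\ \ \|e_s\|^2\le N^4\,\mathrm{RSS}_s\},\tag{3}$$
$$\hat t_{\rm mix}=(1-\omega)\hat t_{\rm greg}+\omega\,\hat t_{\rm split}.$$
Testing an insensitive statistic before acting resembles the propose-test-release device of Dwork and Lei (2009).

**Stein correction.** Section 3.1 defines *good* pilots in terms of $X$ alone, and (9) defines an estimator $\hat t_{\rm stein}$. If $P$ is good, use
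$$(1-N^{-2})\,\hat t_{\rm mix}+N^{-2}\,\hat t_{\rm stein}.\tag{4}$$
Otherwise use $\hat t_{\rm greg}$. The *guarded lasso estimator* $\hat t_{\rm gl}$ is the average of the result over all orderings of $s$, so it is not randomized.

## 2. PROPERTIES OF THE GUARDED LASSO ESTIMATOR

### 2.1 Design Assumptions

We consider a sequence of populations with $n\to\infty$.

**D1.** The design is simple random sampling without replacement, $p/n\to\gamma\in(0,1)$, and $n^{1+\eta}\le N\le n^a$ for a fixed $a$.

**D2.** The vectors $z_1,\dots,z_N$ are drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular. They are then fixed and known.

**D3.** The matrix $\Sigma$ has unit diagonal, and its smallest eigenvalue is bounded away from zero.

Let $\mathcal Y$ be the set of *sparse study variables* $y=X\beta^*+u$, where $\beta^*$ has at most $n^{1-2\eta}$ nonzero slopes, $\sigma^2=\|u\|^2/N>0$, and
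$$\sum_{U}u_j=0,\qquad \max_U|u_j|\le\sigma\ell,\qquad \Big\|\frac1N\sum_Uz_ju_j\Big\|_\infty\le\sigma n^{-1/2-\eta/4}.\tag{5}$$
The oracle difference estimator is $\hat t_{\rm diff}=t_x^T\beta^*+(N/n)\sum_su_j$.

*Remark 1.* Nothing is assumed about $y$ for domination, and $y$ may be chosen after seeing $X$. Assumption D3 and the class $\mathcal Y$ concern efficiency only.

*Remark 2.* A sparse linear model with independent, identically distributed normal errors gives $y\in\mathcal Y$ with probability tending to one. The nonzero coefficients may have any size.

### 2.2 Main Results

**Theorem 2.1** Under D1–D2, there are sets $\mathcal X_n$ with $\Pr(X\in\mathcal X_n)\to1$ such that the following holds for all large $n$. For every $X\in\mathcal X_n$ and every pilot rule,
$$\mathrm{MSE}(\hat t_{\rm gl})\le \mathrm{MSE}(\hat t_{\rm greg})\qquad\text{for all }y\in\mathbb R^N .$$
The inequality is strict unless $y\in\operatorname{col}(X)$, when both sides are zero.

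**Theorem 2.2** Under D1–D3 and with pilot rule (1), the sets $\mathcal X_n$ can be chosen so that, uniformly over $X\in\mathcal X_n$ and $y\in\mathcal Y$,
$$\mathrm E_{\rm p}(\hat t_{\rm gl}-\hat t_{\rm diff})^2=o(N^2\sigma^2/n),$$
$$\mathrm{MSE}(\hat t_{\rm gl})=\{1+o(1)\}\frac{N^2\sigma^2}{n},\qquad \mathrm{MSE}(\hat t_{\rm greg})\ge\frac{1-o(1)}{1-\gamma}\,\frac{N^2\sigma^2}{n}.$$

**Corollary 1** Under the conditions of theorem 2.2, for large $n$ the ratio $\mathrm{MSE}(\hat t_{\rm gl})/\mathrm{MSE}(\hat t_{\rm greg})$ is below one for all $y\notin\operatorname{col}(X)$. It is at most $1-\gamma+o(1)$ uniformly on $\mathcal Y$.

The efficiency gain is therefore arbitrarily large when $\gamma$ is near one.

*Remark 3.* The lasso estimator with a fixed positive penalty does not dominate the GREG. If $y$ is a small enough nonzero multiple of one covariate, it sets every slope to zero in every sample. It then has positive variance, while the GREG is exact.

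*Remark 4.* Weights $w'$ that do not depend on $y$ cannot improve on the GREG either. Domination forces $X_s^T(w'-w)=0$, while $w-1\in\operatorname{col}(X_s)$. The excess mean squared error, summed over the $N$ coordinate vectors $y$, is then $\mathrm E_{\rm p}\|w'-w\|^2$. Hence $w'=w$.

## 3. THE COST OF GUARDING THE LASSO

Throughout, $n$ is large. Constants $c,C>0$ and $o(1)$ terms do not depend on $y$, the pilot, the pilot rule, or $X\in\mathcal X_n$. A quantity is *negligible* if it is $O(\exp(-c\ell^2))$, and $\epsilon_n$ denotes such a quantity. It stays negligible after multiplication by any fixed power of $N$.

### 3.1 Regular Sets and Good Pilots

Unless stated otherwise, reparametrize so that $X^TX=NI$ and the first column is still all ones. Then $t_x=N\iota$, where $\iota=(1,0,\dots,0)^T$. For $T$ of full rank and $i,j\notin T$, write
$$h_{ij}=x_i^TM_Tx_j,\qquad a_j=\frac nN\,t_x^TM_Tx_j,\qquad w_{T,j}=\frac{t_x^TM_Tx_j}{1+h_{jj}} .$$
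Thus $w_{T,j}$ is the GREG weight of $j$ in the sample $T\cup\{j\}$. Let $\varepsilon_{T,j}=y_j-x_j^TM_TX_T^Ty_T$ be the prediction error at $j$. For $j\in s$, let $g_j=nw_j/N$.

Call $T$ *regular* if $cnI\preceq X_T^TX_T\preceq CnI$ and, for all distinct $i,j\notin T$,
$$|h_{ij}|\le\ell/\sqrt n,\qquad |h_{ii}-h_{jj}|\le\ell/\sqrt n,\qquad |a_j|\le\ell .$$
For a constant $K$, call a set $T$ of size $n-1$ *invertible* if
$$\min_{j\notin T}|w_{T,j}|\ge N^{-K},\qquad \Big|1-\sum_{j\notin T}w_{T,j}^{-1}\Big|\ge N^{-K}.$$

For $A\supset P$ of size $q+2$ and full rank, the null space of $X_A^T$ is a plane. Take an orthonormal basis as the columns of a matrix, and write its rows as $c_j=|c_j|(\cos\vartheta_j,\sin\vartheta_j)$. Put $B=A\setminus P$ and $\nu=|B|$. Call $A$ *usable* if

- $\big|\sum_{j\in B}\exp(4\mathrm i\vartheta_j)\big|\le\nu/2$, and
- for each $j\in B$, the set $S=A\setminus\{j\}$ has $\|M_S\|\le N^K$, and at least half of the $(n-1)$-sets containing $S$ are invertible.

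A pilot $P$ is *good* if it has the following four properties.

**P1.** $X_PX_P^T\succeq cnI$.

**P2.** For each of the sizes $n-m$, $n-2$, $n-1$, and $n$, all but a negligible fraction of the sets of that size containing $P$ are regular.

**P3.** For every $i\notin P$, $\ \mathrm E_{\rm p}[g_i^2\mathbf 1\{s\setminus\{i\}\text{ regular}\}\mid P,\,i\in s]\ge(1-\gamma)^{-1}-o(1)$.

**P4.** For at least half of the $(q+1)$-sets $S\supset P$, every set $S\cup\{j\}$ with $j\notin S$ is usable.

**Lemma 3.1** Under D1–D2, the constants and error sequences above can be fixed so that, with probability tending to one:

(a) any $q$ rows of $X$ are linearly independent, $\max_j\|x_j\|^2\le Cn$, and $\mathrm E_{\rm p}\|w\|^4\le N^4$;

(b) $\|v_J\|\le\delta^{2/5}\|v\|$ for all $v\in\operatorname{col}(X)$ and all $J$ with $|J|\le3\delta N$;

(c) all but a fraction $N^{-10}$ of the pilots are good.

The proof is in the appendix. Let $\mathcal X_n$ be the set on which these conclusions hold. Theorem 2.1 uses normality only through this lemma.

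For the rest of sections 3 and 4, fix a good pilot, which fixes $e$, and write $\mathrm E_P=\mathrm E_{\rm p}[\,\cdot\mid P]$.

### 3.2 A Lower Bound for the Error of the GREG

**Lemma 3.2** If $v_P=0$ and $\|Hv\|\le\delta^{1/3}\|v\|$, then
$$\mathrm E_P\big[L(v)^2\mathbf 1\{s\text{ regular}\}\big]\ge\frac{1-o(1)}{1-\gamma}\,\frac Nn\|v\|^2 .$$

*Proof.* Let $X_P^+$ be the Moore–Penrose inverse. By P1, the vector $X(\iota-X_P^+1_P)$ vanishes on $P$, has mean $1+o(1)$, and has norm at most $2\sqrt N$. Subtract a multiple of it from $v$ to make the total zero. This leaves $L(v)$ unchanged and moves $v$ by $O(\|Hv\|)$. We may therefore assume that $L(v)=(N/n)\sum_sg_iv_i$ and $\|Hv\|\le C\delta^{1/3}\|v\|$.

Expand the square. In the term indexed by $(i,j)$, replace the event that $s$ is regular by the event that $s\setminus\{i,j\}$ is regular. The weights are $O(N)$ on both events, so by P2 the total change is at most $\epsilon_n\|v\|^2$. By P3, the diagonal terms give the claimed bound.

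The off-diagonal terms equal a deterministic factor $1+o(1)$ times
$$\mathrm E_T\Big[\mathbf 1\{T\text{ regular}\}\sum_{i,j\notin T,\ i\ne j}g_ig_jv_iv_j\Big].\tag{6}$$
Here $T\supset P$ is uniform of size $n-2$, and $g_i,g_j$ are computed on $T\cup\{i,j\}$. It suffices to bound (6) below by $-o(N/n)\|v\|^2$.

Put $k_i=1+h_{ii}$ and $\bar a_i=a_i/k_i$. The Woodbury identity gives
$$g_i=\frac{\bar a_i-h_{ij}\bar a_j/k_i}{1-h_{ij}^2/(k_ik_j)} .$$
For regular $T$, it follows that
$$g_ig_j=\bar a_i\bar a_j\Big(1+\frac{3h_{ij}^2}{k_ik_j}\Big)-h_{ij}\Big(\frac{\bar a_i^2}{k_j}+\frac{\bar a_j^2}{k_i}\Big)+O(\ell^5n^{-3/2}).$$
The remainder contributes $O(\ell^5n^{-3/2}N)\|v\|^2$. Including the terms $i=j$ in the two displayed kernels changes the sum by $O(\ell^2)\|v\|^2$. Both amounts are $o(N/n)\|v\|^2$.

The first kernel is positive semidefinite by the Schur product theorem. The quadratic form of the second has absolute value
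$$2\Big|\Big(\sum_{i\notin T}v_i\bar a_i^2x_i\Big)^TM_T\sum_{j\notin T}\frac{v_jx_j}{k_j}\Big|\le C\frac Nn\,\ell^2\|v\|\Big(\|Hv\|+\|v_T\|+\frac{\ell\|v\|}{\sqrt n}\Big).$$
We used $\|X^Tv\|=\sqrt N\|Hv\|$ and the fact that the $k_j$ differ by at most $\ell/\sqrt n$. Since $\mathrm E_T\|v_T\|^2\le2(n/N)\|v\|^2$, the expectation of this bound is $o(N/n)\|v\|^2$. ∎

### 3.3 The Guard Makes Any Loss Negligible

Define $F_U,V_U,G_U,Q_U$ by replacing both $s_1$ and $s_2$ with $U$ in (2). Thus $V_U(b)=\|\phi^b\|^2/N$ and $G_U(b)=\|H\phi^b\|^2/N$.

**Lemma 3.3** Except with negligible conditional probability, $F,V,G$ are within $C\delta^5$ of $F_U,V_U,G_U$ for all $b>0$. In particular, $|Q-Q_U|\le C\delta^5$.

*Proof.* Fix $\psi\in[-1,1]^U$ and a vector $\xi$ with $\|\xi\|\le C$. The numbers $\psi_jx_j^T\xi$ have mean square $O(1)$ and maximum $O(\sqrt n)$. By the Cauchy–Schwarz inequality, deleting at most $n$ units changes their mean by $O(\sqrt{n/N})=O(\delta^5)$. Bernstein's inequality holds without replacement (Hoeffding 1963, theorem 4). So, given the earlier draws, their mean over $s_k$ is within $C(\ell^2/\sqrt n+\delta^5)=O(\delta^5)$ of their population mean, except with negligible probability.

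Write $\theta_k(\psi)$ and $\theta_U(\psi)$ for the means of $\psi_jx_j$ over $s_k$ and $U$. For a pair $\psi,\psi'$, apply the bound on $s_1$ with $\xi=\theta_U(\psi')$, which has norm at most one. Then apply it on $s_2$ with $\xi=\theta_1(\psi)$. This has bounded norm when $\|X_{s_1}\|^2\le Cn$, an event that fails with negligible probability by P2. We obtain
$$\theta_1(\psi)^T\theta_2(\psi')=\theta_U(\psi)^T\theta_U(\psi')+O(\delta^5).$$
The choice $\xi=\iota$ handles ordinary means.

Now let $\psi_j^\tau=\operatorname{sign}(e_j)\mathbf 1\{|e_j|>\tau\}$. There are at most $N+1$ such vectors, and
$$\phi^b=\int_0^1\psi^{tb}\,dt,\qquad (\phi^b)^2=\int_0^12t\,|\psi^{tb}|\,dt .$$
A union bound over these vectors, their absolute values, and their pairs completes the proof. ∎

**Lemma 3.4** Suppose $Q_U<\delta^3$. Then $\|He\|\le\delta^{1/3}\|e\|$, and the indicator in (3) equals one except with negligible conditional probability.

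*Proof.* Choose $b$ with $F_U(b)\le2\delta$, $V_U(b)\ge\delta^2/2$, and $G_U(b)\le2\delta^3$. Put $\bar e=b\phi^b$, so that $\|H\bar e\|\le2\sqrt\delta\|\bar e\|$. The vector $e-\bar e$ is supported on at most $2\delta N$ units. By lemma 3.1(b) and duality, $\|H(e-\bar e)\|\le\delta^{2/5}\|e\|$. This proves the first claim.

We next show that, for every $\beta\ne0$, the set
$$J(\beta)=\{j:|e_j-x_j^T\beta|\ge\|\beta\|/n\}$$
has at least $\delta^2N/4$ elements. Suppose it does not, and put $v=X\beta$. Because $V_U(b)\ge\delta^2/2$, at least half of $\|\bar e\|^2$ comes from outside $J(\beta)$. Hence $\|\bar e\|\le2\|v\|$.

The set $J'=J(\beta)\cup\{j:|e_j|>b\}$ has at most $3\delta N$ elements. Outside it, $\bar e-v$ has norm at most $\|v\|/n$. Lemma 3.1(b) then gives $\bar e^Tv\ge\{1-o(1)\}\|v\|^2$. But $\bar e^Tv\le\|H\bar e\|\|v\|\le4\sqrt\delta\|v\|^2$, a contradiction.

Let $s_0$ be the first $n-m$ units drawn, and let $\beta_0$ be the least squares coefficient of $e$ on $s_0$. Suppose $s_0$ and $s$ are regular. Then the first condition in (3) holds, and $\|e_s-X_s\beta_0\|^2\le C\,\mathrm{RSS}_s$. If the second condition fails, then $\beta_0\neq0$ and $\|e_s-X_s\beta_0\|\le C\sqrt n\|\beta_0\|/N^2$. The last $m$ units must then all avoid $J(\beta_0)$. Given $s_0$, this has probability at most $(1-\delta^2/8)^m$, which is negligible. ∎

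**Proposition 3.5** For every $y$, with $0/0=0$,
$$\mathrm E_P(\hat t_{\rm mix}-t_y)^2\le \mathrm E_PL^2+\epsilon_n\frac{\|r\|^4}{\|e\|^2}.$$

*Proof.* Note that $L=L(y)=L(e)$. Put $\tilde L=\hat t_{\rm split}-t_y$. Given $P$, this is the error of an expansion estimator on $U\setminus P$, so
$$\mathrm E_P\tilde L^2\le\{1+o(1)\}(N/n)\|e\|^2,\qquad |\tilde L|\le2N\|e\| .$$

If $\omega=0$ for all samples, there is nothing to prove. Otherwise write $e=r+X\beta$. For a sample with $\omega\ne0$, (3) gives $\|\beta\|\le\|X_s\beta\|\le(N^2+1)\|r\|$. Hence
$$\|e\|\le N^3\|r\| .\tag{7}$$
By convexity, the excess mean squared error is at most $\mathrm E_P[\omega(\tilde L^2-L^2)]$. In view of (7), it suffices to bound this by $\epsilon_n\|e\|^2$.

If $Q_U\ge\delta^3$, lemma 3.3 gives $\omega\le\exp\{-1/(2\delta)\}$ except with negligible probability. The bound follows.

If $Q_U<\delta^3$, put $\omega_U=\exp(-Q_U/\delta^4)$. By lemmas 3.3 and 3.4, except with negligible probability, $s$ is regular and $\omega=\{1+O(\delta)\}\omega_U$. Lemma 3.2 applies to $e$, and $|L|\le CN\|e\|$ on regular samples. Therefore
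$$\mathrm E_P[\omega(\tilde L^2-L^2)]\le\omega_U\Big\{1-\frac1{1-\gamma}+o(1)\Big\}\frac Nn\|e\|^2+\epsilon_n\|e\|^2\le\epsilon_n\|e\|^2 .\qquad∎$$

## 4. A DESIGN-BASED STEIN CORRECTION

### 4.1 An Inequality for a Fixed Data Vector

Stein's method integrates by parts against a normal density. Here an algebraic cancellation on $q+2$ units takes its place.

Let $A$ be usable, and put $R=\sum_{j\in A}c_je_j\in\mathbb R^2$, so that $|R|^2=\mathrm{RSS}_A$. For $j\in B$, let $d_j$ and $\rho_j$ be the components of $R$ along $c_j$ and perpendicular to $c_j$. The deleted-residual formula gives $d_j=|c_j|\,\varepsilon_{A\setminus\{j\},j}$.

Each $d_j\rho_j^2$ is a cubic form in the two coordinates of $R$. As $R$ varies, the vectors $(d_j\rho_j^2)_{j\in B}$ therefore span a subspace of $\mathbb R^B$ of dimension at most four. Let $\Pi$ be the projection onto its orthogonal complement, with columns $\Pi_j$. Define
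$$v=\Pi\,(|c_j|e_j)_{j\in B},\qquad D=|R|^2+\|v\|^2,\qquad D_j=\rho_j^2+\|v-d_j\Pi_j\|^2,$$
$$f_j^A=-\frac{\rho_j^2\,(v_j-\Pi_{jj}d_j)}{D_j}.$$
Terms with $D_j=0$ are read as zero. Changing $e_j$ changes neither $\rho_j$ nor $v-d_j\Pi_j$. Thus $f_j^A$ can be computed without observing unit $j$.

**Lemma 4.1** For large $\nu$ and every $e$,
$$\frac1\nu\sum_{j\in B}d_jf_j^A\ge\frac{|R|^4}{40D},\qquad (f_j^A)^2\le\frac{5|R|^4}{D}.$$

*Proof.* Assume $R\ne0$, and let $\vartheta$ be its angle. We have
$$\sum_jd_jf_j^A=\sum_j\frac{\Pi_{jj}d_j^2\rho_j^2}{D_j}-\sum_j\frac{d_j\rho_j^2v_j}{D_j}.\tag{8}$$
Now $d_j^2\rho_j^2=|R|^4\sin^2\{2(\vartheta-\vartheta_j)\}/4$, and usability gives $\sum_j\sin^2\{2(\vartheta-\vartheta_j)\}\ge\nu/4$. Also $\sum_j(1-\Pi_{jj})\le4$ and $D_j\le2D$. So the first sum in (8) is at least $(\nu-16)|R|^4/(32D)$.

If $\|v\|\le2|R|$, then $D\le5|R|^2$. Since $\rho_j^2\le D_j$, the second sum is at most $|R|\sqrt\nu\|v\|\le10\sqrt\nu|R|^4/D$ in absolute value.

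If $\|v\|>2|R|$, then $D\le5\|v\|^2/4$, $D_j\ge\|v\|^2/4$, and $\big|D_j-\|v\|^2\big|\le|R|^2+2|R||v_j|$. The choice of $\Pi$ gives $\sum_jd_j\rho_j^2v_j=0$. We may therefore replace $1/D_j$ by $1/D_j-1/\|v\|^2$ in the second sum. Its absolute value is at most
$$\frac{4|R|^3}{\|v\|^4}\big(|R|^2\sqrt\nu\|v\|+2|R|\|v\|^2\big)\le(2\sqrt\nu+8)\frac{|R|^4}{\|v\|^2}\le10\sqrt\nu\,\frac{|R|^4}{D}.$$

The first claim follows because $(\nu-16)/32-10\sqrt\nu\ge\nu/40$ for large $\nu$. Finally, $(f_j^A)^2\le\rho_j^4/D_j$, which is at most $5|R|^4/D$ in both cases. ∎

### 4.2 From Prediction Errors to the Error in the Total

**Lemma 4.2** There is a constant $C_1$ with the following property. If $A$ is usable, $j\in B$, and $S=A\setminus\{j\}$, there are numbers $\kappa_{S,j}(s)$, free of $y$, such that
$$\mathrm E_{\rm p}[\kappa_{S,j}L\mid S\subset s]=d_j\quad\text{for all }y,\qquad \mathrm E_{\rm p}[\kappa_{S,j}^2\mid S\subset s]\le N^{C_1}.$$

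*Proof.* By the Riesz representation theorem, it suffices to show that $d_j^2\le N^{C_1}\mathrm E_{\rm p}[L^2\mid S\subset s]$ for all $y$. Both sides depend on $y$ only through $r$, so take $y=r$.

Let $T\supset S$ be invertible. For $i\notin T$, the GREG error on the sample $T\cup\{i\}$ is
$$L_i=w_{T,i}\,\varepsilon_{T,i}-E,\qquad E=\sum_{k\notin T}\varepsilon_{T,k}.$$
Hence $E\,(1-\sum_iw_{T,i}^{-1})=\sum_iL_i/w_{T,i}$ and $\varepsilon_{T,i}=(L_i+E)/w_{T,i}$. Invertibility gives $\|\varepsilon_T\|^2\le N^C\sum_iL_i^2$, where $\varepsilon_T$ is extended by zero on $T$.

The vector $r-\varepsilon_T$ is the sum of a vector in $\operatorname{col}(X)$ and a vector that is supported on $T$ and orthogonal to $\operatorname{col}(X)$. Applying $I-H$ shows that $\|r_{U\setminus T}\|\le\|\varepsilon_T\|$. Each $i\notin S$ lies outside an invertible $T$ for at least a quarter of all choices of $T$. Averaging over $T$ gives
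$$\|r_{U\setminus S}\|^2\le N^C\,\mathrm E_{\rm p}[L^2\mid S\subset s].$$
Finally, $X^Tr=0$ gives $\varepsilon_{S,j}=r_j+x_j^TM_SX_{U\setminus S}^Tr_{U\setminus S}$. So $|d_j|\le N^C\|r_{U\setminus S}\|$. ∎

Let $S$ now be the first $q+1$ units drawn, and put $\tau=N^{-C_1}/200$. Define
$$\hat t_{\rm stein}=\hat t_{\rm greg}-\frac{\tau}{N-q-1}\sum_{j\notin S}\mathbf 1\{S\cup\{j\}\text{ usable}\}\,f_j^{S\cup\{j\}}\,\kappa_{S,j}(s).\tag{9}$$
The correction uses study values only from $S$.

**Proposition 4.3** There is a constant $C_2$ such that, for every $y$,
$$\mathrm E_P(\hat t_{\rm stein}-t_y)^2\le\mathrm E_PL^2-N^{-C_2}\frac{\|r\|^4}{\|e\|^2}.$$

*Proof.* Choosing $S\supset P$ and then $j\notin S$ uniformly is equivalent to choosing $A\supset P$ and then $j\in B$ uniformly. Put $\Gamma=\mathrm E_A[\mathbf 1\{A\text{ usable}\}|R|^4/D]$. Expand the square in (9), condition on $S$, and apply Jensen's inequality to the squared correction. By lemmas 4.1 and 4.2, the change in mean squared error is at most
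$$-\frac{\tau\Gamma}{20}+5\tau^2N^{C_1}\Gamma=-\frac{\tau\Gamma}{40}.$$
For $S$ as in P4, we have
$$\|r\|^2\le\mathrm{RSS}_S+\sum_{j\notin S}\varepsilon_{S,j}^2,\qquad \mathrm{RSS}_{S\cup\{j\}}=\mathrm{RSS}_S+\frac{\varepsilon_{S,j}^2}{1+x_j^TM_Sx_j}.$$
Hence some $j$ has $|R|^2\ge N^{-C}\|r\|^2$. Since $D\le2\|e\|^2$, it follows that $\Gamma\ge N^{-C}\|r\|^4/\|e\|^2$. ∎

## 5. PROOFS OF THE MAIN RESULTS

### 5.1 Proof of Theorem 2.1

Fix a good pilot. By convexity and propositions 3.5 and 4.3, the conditional mean squared error of (4) is at most
$$\mathrm E_PL^2-\big(N^{-C_2-2}-\epsilon_n\big)\frac{\|r\|^4}{\|e\|^2}.$$
The coefficient in parentheses is positive for large $n$, and it depends on neither $y$ nor the pilot rule. The improvement is strict when $r\ne0$. For other pilots we use the GREG. Average over pilots. By Jensen's inequality, averaging the estimator over orderings cannot increase its mean squared error. ∎

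### 5.2 Proof of Theorem 2.2

**The pilot fit.** We follow the standard argument for the square-root lasso, in the original coordinates. Write $\|d\|_X=\|Xd\|/\sqrt N$, and let $Z_P$ have rows $z_j^T$, $j\in P$. Theorem 1 of Raskutti, Wainwright, and Yu (2010) states that, for fixed $P$ and with probability at least $1-C\exp(-cm)$,
$$\|Z_Pv\|/\sqrt m\ge\tfrac14\|\Sigma^{1/2}v\|-9\sqrt{(\log p)/m}\,\|v\|_1\quad\text{for all }v.\tag{10}$$
By normal tail bounds and Markov's inequality, we may shrink $\mathcal X_n$ so that:

- $\max_j\|z_j\|_\infty\le\ell$;
- $X^TX/N$ lies between one half and twice its expectation;
- all but a negligible fraction of pilots satisfy (10) and $\|\bar z_P\|_\infty\le\ell/\sqrt m$.

Put $\hat\sigma=\|u_P\|/\sqrt m$. By (5) and Hoeffding's inequality, except with negligible probability, $\hat\sigma=\{1+o(1)\}\sigma$ and $\|X_P^Tu_P\|_\infty/m\le\lambda\hat\sigma/2$.

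Let $d=\hat\beta_P-\beta^*$. Let $J$ index the intercept and the nonzero slopes of $\beta^*$, and put $k=|J|$. Convexity and optimality give
$$-\tfrac\lambda2\|d\|_1\le\|u_P-X_Pd\|/\sqrt m-\hat\sigma\le\lambda(\|d_J\|_1-\|d_{J^c}\|_1).\tag{11}$$
Thus $\|d\|_1\le4\|d_J\|_1\le C\sqrt k\|d\|_X$, by D3. Since $k\ell^2/m\to0$, (10) and the bound on $\bar z_P$ give $\|X_Pd\|^2/m\ge c\|d\|_X^2$. Adding $\hat\sigma$ to the upper inequality in (11) and squaring now gives
$$c\|d\|_X^2\le C\sigma\lambda\sqrt k\,\|d\|_X+C\lambda^2k\|d\|_X^2 .$$
Hence $\|d\|_X\le C\sigma\ell^4\delta^5$ and $\|y_P-X_P\hat\beta_P\|\le2\sigma\sqrt m$. For a good pilot, P1 gives $\|\tilde\beta-\hat\beta_P\|_X\le C\sigma\sqrt{m/n}$. Using also (5) and D3, we obtain
$$\|e-u\|\le\delta^4\|u\|,\qquad \|Hu\|^2\le C\delta^5\|u\|^2 .\tag{12}$$
Lemma 3.2 applied to $e$ proves the lower bound for the GREG.

**The guard selects the lasso.** Take $b=\sigma\delta^{-3/4}$. Clipping at $b$ leaves $u$ unchanged, so $\|b\phi^b-u\|\le\|e-u\|$. By (12),
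$$F_U(b)\le2\delta^{3/2},\qquad V_U(b)=\{1+o(1)\}\delta^{3/2},\qquad G_U(b)=O(\delta^{13/2}).$$
The first three entries in the population version of (2) are thus at most $-\delta^3/2$. Lemmas 3.3 and 3.4 give $\omega=1$ except with negligible probability.

Let $\mathcal F$ be the event that the pilot is not good, or (12) fails, or $\omega\ne1$. Its probability is at most $2N^{-10}$. We have
$$L^2\le\|w\|^2N\sigma^2,\qquad \omega\tilde L^2\le4N^9\sigma^2,\qquad (\hat t_{\rm diff}-t_y)^2\le N^3\sigma^2,$$
where the second bound uses (7). By lemma 3.1(a) and the Cauchy–Schwarz inequality, each has expectation $o(\sigma^2)$ on $\mathcal F$. By proposition 4.3, the term $N^{-2}(\hat t_{\rm stein}-t_y)$ also has mean square $o(\sigma^2)$.

**Comparison with the oracle.** Define
$$Z(v)=\frac{N-m}{n-m}\sum_{s\setminus P}v_j-\sum_{U\setminus P}v_j .$$
Off $\mathcal F$, we have $\hat t_{\rm mix}-t_y=Z(u)+Z(e-u)$. Because $\sum_Uu_j=0$,
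$$\hat t_{\rm diff}-t_y=\{1+o(1)\}Z(u)+O(N/n)\sum_Pu_j .$$
Now $\mathrm E_PZ(v)^2\le2(N/n)\|v\|^2$ and $\mathrm E_{\rm p}(\sum_Pu_j)^2\le m\sigma^2$. With (12), these show that the estimator before averaging over orderings differs from $\hat t_{\rm diff}$ by $o(N^2\sigma^2/n)$ in mean square. Jensen's inequality gives the same for $\hat t_{\rm gl}$. Finally, $\mathrm{MSE}(\hat t_{\rm diff})=\{1+o(1)\}N^2\sigma^2/n$. ∎

## 6. SUMMARY

Under D1–D2, any method of fitting linear coefficients to a pilot sample can be guarded so that its exact design mean squared error never exceeds that of the GREG. Under D3 as well, the guarded square-root lasso attains the oracle variance on the sparse class $\mathcal Y$. It thereby removes a variance inflation that is asymptotically at least $n/(n-p)$.

The result has limits. It uses covariates for every population unit, whereas the estimator of McConville et al. (2017) needs only their totals. The sample sizes required by our bounds are far beyond those of real surveys. Identifying good pilots and computing (9) involve averages over all samples. We have verified lemma 3.1 only for normal covariates, and we have not treated unequal probability designs.

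## APPENDIX: PROOF OF LEMMA 3.1

Probabilities here refer to $X$, with index sets fixed. By affine invariance, take $z_j\sim\mathcal N(0,I)$. We use the following bound (Davidson and Szarek 2001). The singular values of a $k\times k'$ standard normal matrix, $k\ge k'$, lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2\exp(-t^2/2)$. In particular, $X^TX/N=I+o(1)$ except with negligible probability. Passing to the coordinates of section 3.1 therefore changes norms only by bounded factors.

**Parts (a) and (b).** The rank and norm statements are standard. By the distribution of Hotelling's statistic, $\|w\|^2$ has the law of $(N^2/n)\{1+(1-n/N)\chi_p^2/\chi_{n-p}^2\}$, with independent chi-squared variables. Its second moment is $O(N^4/n^2)$, and Markov's inequality completes (a). For (b), the singular value bound and a union bound give $\|X_J\|^2\le CN\delta\log(1/\delta)$ for all $|J|\le3\delta N$.

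For (c), by Markov's inequality it suffices to show that a fixed $P$ fails to be good with probability $O(N^{-11})$.

**P1 and P2.** Property P1 follows from the singular value bound. For $T$ of a size listed in P2, let $W_T$ be the centered cross-product matrix of the $z_j$, which is Wishart. The identity
$$\|X_T(d_0,v^T)^T\|^2=|T|(d_0+\bar z_T^Tv)^2+v^TW_Tv$$
gives $cnI\preceq X_T^TX_T\preceq CnI$ except with negligible probability. Given $X_T$, the bound on $h_{ij}$ is a normal tail bound. The bound on $h_{ii}-h_{jj}$ follows from Bernstein's inequality for normal quadratic forms, since $\|M_T\|\le C/n$ and $\|M_T\|_F\le C/\sqrt n$. For $a_j$, write
$$a_j=(n/N)(t_x-x_j)^TM_Tx_j+(n/N)h_{jj},$$
where $t_x-x_j$ is independent of $x_j$. Each failure probability is negligible. A union bound and Markov's inequality give P2.

**P3.** Fix $i\notin T\supset P$ with $|T|=n-1$. Put $T'=T\setminus P$ and $\xi=nM_{T'}\iota$. We have
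$$nM_T\iota-\xi=-M_TX_P^TX_P\xi .$$
Except with negligible probability, this vector has norm $O(\sqrt{m/n})$, and $\|(t_x-x_i)/N-\iota\|=O(\sqrt{n/N})$. Both vectors are independent of $x_i$, so $a_i=\xi^Tx_i+o(1)$. Also, $h_{ii}$ has the law of $|T|^{-1}+(1+|T|^{-1})\chi^2_p/\chi^2_{|T|-p}$. Hence, except with negligible probability,
$$g_i=\{1+o(1)\}g_i'+o(1),\qquad g_i'=(1-\gamma)\,\xi^Tx_i .\tag{13}$$

The first coordinate of $\xi$ is $n(|T'|^{-1}+\bar z_{T'}^TW_{T'}^{-1}\bar z_{T'})$, which tends in probability to $(1-\gamma)^{-1}$. The remaining block, $-nW_{T'}^{-1}\bar z_{T'}$, has a uniformly distributed direction. Its squared norm tends to $\gamma/(1-\gamma)^3$, because $\bar z_{T'}$ is independent of $W_{T'}$ and the Marchenko–Pastur law has inverse second moment $(1-\gamma)^{-3}$. So, given any $z_i$ with $\|z_i\|^2/p\to1$, the variable $g_i'$ converges in law to $\mathcal N(1,\gamma/(1-\gamma))$. By Fatou's lemma,
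$$\mathrm E[\min\{(g_i')^2,\ell\}\mid z_i]\ge(1-\gamma)^{-1}-o(1).$$

Given $z_i$, the average of $\min\{(g_i')^2,\ell\}$ over $T'$ is a U-statistic of degree less than $n$. By Hoeffding (1963, section 5), it falls more than $1/\ell$ below its mean with probability at most $\exp\{-cN/(n\ell^4)\}$. By Markov's inequality, except with negligible probability, (13) and regularity hold for all but a negligible fraction of the sets $T$. A union bound over $i$ gives P3.

**P4.** We check the three ingredients of usability.

*Angles.* The null space of $X_A^T$ is a uniformly distributed plane orthogonal to the vector of ones. We may thus take $c_j=W^{-1/2}(\zeta_j-\bar\zeta)$, where the $\zeta_j$ are independent $\mathcal N(0,I_2)$ and $W$ is their centered cross-product matrix. Fix a small $\alpha>0$. Except with exponentially small probability:

- $|\bar\zeta|\le\alpha^2$ and $\|W/(q+2)-I\|\le\alpha$;
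- at most $\alpha\nu$ indices in $B$ have $|\zeta_j|\le\alpha$;
- $|\sum_B\exp(4\mathrm i\arg\zeta_j)|\le\alpha\nu$.

Then $|\sum_B\exp(4\mathrm i\vartheta_j)|\le C\alpha\nu\le\nu/2$.

*Conditioning.* For $|S|=q+1$, the trace of $M_S$ is the sum, over the columns of $X_S$, of the inverse squared distance to the span of the other columns. These squared distances are $\chi_2^2$ for the slopes and $(q+1)\,\mathrm{Beta}(1,p/2)$ for the intercept. Their densities are bounded. So $\Pr(\|M_S\|>N^K)\le N^{-20}$ for a large constant $K$.

*Invertibility.* Fix $T$ of size $n-1$, and condition on $X_T$ and $t_x$. Put $\mu_j=t_x^TM_Tx_j$ for $j\notin T$, and fix distinct $i,i'\notin T$. Outside a negligible set of conditioning values, each $\mu_j$ and the sum $\mu_i+\mu_{i'}$ are normal with second moment at least $c$. Any normal variable $Y$ satisfies $\Pr\{|Y|\le t(\mathrm EY^2)^{1/2}\}\le Ct$. Hence, except with probability $N^{-21}$, all these variables have absolute value in $[N^{-C},N^C]$, and all $h_{jj}\le N$. This gives the first condition.

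For the second, choose a unit vector $v\in\mathbb R^p$ orthogonal to the slope block of $M_Tt_x$. The variable $\zeta=v^T(z_i-z_{i'})/\sqrt2$ is standard normal and independent of the remaining coordinates. It affects neither $t_x$ nor any $\mu_j$. The quantity $1-\sum_{j\notin T}(1+h_{jj})/\mu_j$ is quadratic in $\zeta$, with leading coefficient
$$-\tfrac12\,(0,v^T)M_T(0,v^T)^T\,(\mu_i^{-1}+\mu_{i'}^{-1}),$$
which has absolute value at least $N^{-C}$. A quadratic with leading coefficient $\alpha$ lies in $[-t,t]$ on a set of length at most $4\sqrt{t/|\alpha|}$. So $T$ is invertible except with probability $N^{-20}$, for large $K$.

Markov's inequality and union bounds now show that a fixed $A$ is unusable with probability at most $N^{-18}$, and that P4 fails with probability at most $2N^{-17}$. ∎
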